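# The Computational Price of Optimal Dynamic Regret

Claude

*Autonomous unpublished manuscript*

## Abstract

Prior knowledge about a time series can be expressed as a convex class of comparator sequences in $\mathbb R^{dT}$. We ask whether optimizing over such a class offline is enough to attain its minimax dynamic regret online. The setting is unconstrained Online Linear Optimization (OLO) with gradients in the Euclidean unit ball. With $T\ge2$ rounds and $Q\ge T^3$ calls to a linear optimization oracle, we show that the best ratio to the minimax regret, in the worst case over classes, is

$$\Theta\Big(\min\Big\{\sqrt d,\ \sqrt T,\ 1+\big(dT/\log Q\big)^{1/3}\Big\}\Big).$$

In particular, there are convex classes with minimax regret $O(\sqrt T)$ on which $e^{\sqrt T}$ calls cannot prevent linear regret. The barrier persists without oracles. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, in each fixed dimension $d\ge4$, polynomial time learners lose a factor $\Omega(\sqrt d)$ on a family of polytopes with polynomial time linear optimization. In contrast, under a random projection condition satisfied by common smoothness and sparsity classes, polynomially many calls give ratio $O(\sqrt{\log T})$ in every dimension.

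## 1 Introduction

A forecaster in a changing environment needs some belief about how the environment changes. Online learning encodes this belief in the comparator sequences against which performance is measured. This paper studies how much computation it takes to turn such a belief into an optimal forecaster.

Concretely, we consider the following game. In the $t$-th round, for $t=1,\dots,T$:

1. The learner predicts $x_t\in\mathbb R^d$.
2. The environment sees $x_t$ and reveals a gradient $g_t$ with $\|g_t\|_2\le1$. The learner suffers $\langle g_t,x_t\rangle$.

For a class $U\subset\mathbb R^{dT}$ of comparator sequences, the dynamic regret is

$$\mathrm{Regret}_T(U):=\max_{u\in U}\sum_{t=1}^T\langle g_t,x_t-u_t\rangle .$$

Let $V(U)$ be the smallest regret that can be guaranteed with full knowledge of $U$ and unlimited computation.

Most of the literature fixes one complexity measure, such as the path length, and designs an algorithm for it. Zhang, Cutkosky and Paschalidis [ZCP23] take a broader view. They regard the complexity measure as an inductive bias that should come from the application, and they work directly in the sequence space $\mathbb R^{dT}$. Their sparse coding framework accepts any dictionary of $N$ feature vectors. On the symmetric convex hull of the dictionary, its regret is within $O(\sqrt{\log 2N})$ of $V(U)$, as Lemma 2.1 below shows. Its running time is linear in $N$.

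Many inductive biases do not come with a short dictionary. They come as a convex set, together with a method for fitting a batch of data. This raises the following question.

> *If we can optimize over a convex class $U$ in hindsight, can we efficiently achieve regret comparable to $V(U)$?*

For $d=1$ the answer is yes, by classical random playout. There is also reason to expect this in general. The losses are linear, the class is convex, and the learner may predict outside the class. We show that the answer is no, and we determine the loss up to universal constants.

### 1.1 Contribution

We obtain three results.

- **The full tradeoff between computation and regret (Section 2).** For $Q\ge T^3$ oracle calls, the optimal worst case ratio to $V(U)$ has order $\min\{\sqrt d,\sqrt T,1+(dT/\log Q)^{1/3}\}$. The first two terms are achieved by random playout and by predicting zero. Improving on both by a large constant factor takes $\exp(\Omega(\sqrt{\max\{d,T\}}))$ calls. Beyond that point, a new lookahead algorithm matches the lower bound. This result counts oracle calls only.

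- **Hardness without an oracle (Section 3.1).** In each fixed dimension, we construct polytopes over which linear optimization takes polynomial time. Unless $\mathrm{NP}\subseteq\mathrm{P/poly}$, polynomial time learners still lose a factor $\Omega(\sqrt d)$. The oracle construction also shows that constant factor optimality in *static* OLO needs exponentially many calls in the dimension (Section 3.2).

- **Classes for which the dimension is free (Section 3.3).** If random scalar projections of the comparators stay in the scalar version of the class, in a mean square sense, then $dT^3$ calls give ratio $O(\sqrt{\log T})$. This covers norms built from the energy, the path length, higher order variations and $L_1$ norms of transform coefficients.

### 1.2 Related work

**Dynamic regret.** Path length bounds go back to [Zin03]. Optimal versions appear in [ZLZ18], and unconstrained ones in [JC22]. Dictionaries [ZCP23] and weighted norms on the sequence space [JO24] allow more general measures, but must be supplied explicitly. Recently, [ABH26] gave a conditional hardness result for comparators that switch among a few points. That class is nonconvex.

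**Oracle efficient learning.** Cover [Cov66] characterized the achievable regret for binary prediction. Perturbation and random playout turn such potentials into oracle efficient algorithms [KV05, CS11, RSS12]. Our Algorithm 1 belongs to this family, and we do not claim its design as new.

The closest lower bound is due to Hazan and Koren [HK16]. With $N$ experts and a best expert oracle, vanishing average regret takes $\tilde\Omega(\sqrt N)$ time. Viewed as a linear problem on the simplex, that bound is sublinear in the dimension. Ours is exponential in a power of the ambient dimension $dT$. Blum [Blu94] separated batch learning from mistake bound learning using one-way functions. We borrow his idea that later data should reveal earlier labels, but not conversely.

For static OLO, [GSJ25] compute a regularizer that is optimal up to a constant, in time exponential in the dimension. They also show that testing strong convexity is NP-hard, which does not rule out other efficient learners.

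**Oracle complexity.** Hiding a long direction behind a small ball is standard in lower bounds for estimating radii [BGK+01]. Chains of hidden directions appear in [Nem94]. Reweighting Gaussian samples to evaluate a smoothed function at nearby points is used in [BJL+19, CJJ+23]. Encoding NP witnesses by list decodable codes appears in [KS99]. Our proofs use all four ideas. To our knowledge, the resulting bounds on regret are new.

### 1.3 Notation

The Euclidean norm is $\|\cdot\|$, the unit ball of $\mathbb R^d$ is $\mathbb B$, and $\Pi_{\mathbb B}$ is the projection onto it. Sequences are identified with vectors in $\mathbb R^{dT}$. When time is divided into blocks $I_1,\dots,I_K$, we write $q^i$ for the restriction of $q$ to $I_i$, and similarly $q^{<i}$ and $q^{>i}$. The symbol $\epsilon$ denotes an array of independent uniform signs. Logarithms are natural, and $(s)_+=\max\{s,0\}$. For a compact set $S$, let

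$$h_S(q):=\max_{u\in S}\langle -q,u\rangle .$$

We abbreviate $h=h_U$, $V=V(U)$ and $R=\max_{u\in U}\|u\|$. Thus $\mathrm{Regret}_T(U)=\sum_t\langle g_t,x_t\rangle+h(g)$.

## 2 The price in oracle calls

Section 2.1 defines the model, and Section 2.2 states the main result. Sections 2.3 and 2.4 present the algorithms and the hard classes. All proofs are in the appendix.

### 2.1 Setting

A *class* is a compact convex set $U\subset\mathbb R^{dT}$ with $0\in U$ and $U\ne\{0\}$. An *oracle* for $U$ is a measurable map $\mathcal O$ with $\mathcal O(q)\in\arg\min_{u\in U}\langle q,u\rangle$. One call also gives the value $h(q)$.

A *$Q$-query learner* knows $d$ and $T$, and accesses $U$ through at most $Q$ oracle calls in total. It may randomize, make its calls adaptively at any time, and perform unlimited other computation. Define

$$\mathrm{Price}(d,T,Q):=\inf_{Q\text{-query learners}}\ \sup_{U,\ \mathcal O,\ \text{environment}}\ \frac{\mathbb E[\mathrm{Regret}_T(U)]}{V(U)} .$$

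We will use two elementary lower bounds on $V$.

**Lemma 2.1.** *If $\zeta_1,\dots,\zeta_T\in\mathbb B$ are independent and centered, then $\mathbb E\,h(\zeta)\le V$. Moreover, $R\le3V$.*

### 2.2 Main result

**Theorem 1.** *Let $d\ge1$, $T\ge2$ and $Q\ge T^3$, and put*

$$\rho=\min\Big\{\sqrt d,\ \sqrt T,\ 1+\Big(\frac{dT}{\log Q}\Big)^{1/3}\Big\}.$$

*Then $\rho/100\le\mathrm{Price}(d,T,Q)\le30\rho$. The lower bound holds even for centrally symmetric classes.*

Three regimes help to interpret this result.

- With polynomially many calls, the price is $\Theta(\sqrt{\min\{d,T\}})$, with no logarithmic gap.
- Fix a target ratio and a sufficiently large constant dimension. Reaching the target then takes $e^{\Omega(T)}$ calls. The difficulty is therefore not a search in the per-round space $\mathbb R^d$.
- Let $d=T=4K^2$ for an integer $K\ge4$. For every learner making at most $e^{\sqrt T}$ calls, there is a class $U\subset\mathbb B^T$ with $V(U)\le16\sqrt T$ on which its expected regret is at least $T/4$. These constants are verified in Appendix B.2.

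### 2.3 Upper bound

Predicting zero has regret at most $R\sqrt T\le3\sqrt T\,V$. The other two terms of Theorem 1 come from the following algorithms.

**Random playout.** The first algorithm replaces the future by random signs.

> **Algorithm 1** Random playout.
>
> In round $t$, draw $T^2$ independent copies of $\epsilon_{t+1:T}\in\{\pm1\}^{d(T-t)}$. For each copy, query $\mathcal O(g_{1:t-1},0,3\epsilon_{t+1:T})$. Predict the average of the $t$-th entries of the answers.

**Proposition 2.2.** *Algorithm 1 makes $T^3$ calls and has expected regret at most $(3\sqrt d+3)V$.*

**Block lookahead.** Algorithm 1 uses noise of norm $3\sqrt d$ per round, so that it dominates every possible gradient direction. We now reduce this norm to $K$. To compensate, we divide time into $K$ blocks and solve the game within each block. The noise costs $KV$, and each block costs $O(V)$.

Solving a block requires a potential function at *every* possible gradient sequence in that block. The noise makes this affordable, since one set of samples can be reweighted to cover them all.

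Let $\chi(z)=\Pi_{\mathbb B}\big(z/(3\sqrt d)\big)$ and $K\ge4$. Lemma A.2 gives a continuous map $m:\mathbb B\to\mathbb R^d$, independent of $U$, with $m(0)=0$ and

$$\|m(q)\|\le\frac{4\sqrt d}{K},\qquad K\,\mathbb E_{Z\sim N(0,I_d)}\,\chi(Z+m(q))=q. \tag{1}$$

Both $\chi$ and $m$ act on sequences round by round.

> **Algorithm 2** Block lookahead.
>
> **Require:** An integer $4\le K\le\sqrt T$. Set $A=32dT/K^3$, $\tau=12Te^A$ and $N=\lceil(288\,dT^3e^A)^2\rceil$. Divide time into $K$ consecutive nonempty blocks of length at most $2T/K$.
>
> At the start of block $i$:
>
> 1. Draw independent standard Gaussian sequences $Z_{(1)},\dots,Z_{(N)}$. With $N+1$ calls, compute
> $$Y_j=h\big(g^{<i},K\chi(Z_{(j)}^{\ge i})\big)-h(g^{<i},0).$$
> 2. For $q\in\mathbb B^{I_i}$, define
> $$\hat F_i(q)=\frac1N\sum_{j=1}^NY_j\min\Big\{\tau,\ \exp\Big(\langle m(q),Z_{(j)}^i\rangle-\tfrac12\|m(q)\|^2\Big)\Big\}.$$
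> 3. During the block, follow a minimax strategy for the payoff $\sum_{t\in I_i}\langle g_t,x_t\rangle+\hat F_i(g^i)$.

**Proposition 2.3.** *Algorithm 2 makes at most $10^5d^2T^7\exp(64dT/K^3)$ calls and has expected regret at most $4KV$.*

Step 3 is a backward induction that uses no oracle calls. We make no claim about its running time.

### 2.4 Lower bound

**Chain classes.** Take consecutive blocks $I_1,\dots,I_K$ of lengths $L_1,\dots,L_K$. Each round has a unit *direction* $w_t$ and a *sign* $b_t\in\{\pm1\}$. On block $i$, define three objects:

- the *target* $a^i$, with entries $a_t=b_tw_t/L_i$;
- the *box* $\mathcal C_i=\{(s_tw_t/L_i)_{t\in I_i}:|s_t|\le1\}$, which contains $a^i$ but does not depend on the signs;
- a *mask* $\mathcal M_i$ of size $\varepsilon$, which is a symmetric compact convex set whose elements satisfy $\sum_{t\in I_i}\|u_t\|\le\varepsilon$.

Put $U_0=\mathcal M_1\times\dots\times\mathcal M_K$ and, for $1\le i\le K$,

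$$U_i=\{a^1\}\times\dots\times\{a^{i-1}\}\times\mathcal C_i\times\mathcal M_{i+1}\times\dots\times\mathcal M_K .$$

The *chain class* is $U=\mathrm{conv}\bigcup_{i=0}^K(U_i\cup-U_i)$. Comparators are zero in any rounds after $I_K$.

An element of $U_i$ follows the target for $i-1$ blocks, has free signs for one block, and is small afterwards. Say that a query $q$ *opens* block $i$ if $h_{\mathcal C_i}(q^i)>h_{\mathcal M_i}(q^i)$.

**Lemma 2.4.** *Every chain class has the following properties.*

1. *If $\varepsilon\le1/K$ and $\sum_i1/L_i\le1$, then $V\le8$.*
2. *If $q$ opens none of the blocks after block $i$, then $\min_{u\in U}\langle q,u\rangle$ is attained in $\bigcup_{j\le i}(U_j\cup-U_j)$.*

The sets $U_0,\dots,U_i$ carry no information about the signs of block $i$. To learn these signs from the oracle, the learner must open a *later* block. Observing the current block does not help, even if it reveals all of the current directions.

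**Proposition 2.5.** *Let $T\ge KL$ and $\varepsilon^2d\ge4$. Consider chain classes with $K$ blocks of length $L$, whose masks are Euclidean balls of radius $\varepsilon/\sqrt L$. For every learner making at most $e^{\varepsilon^2dL/4}/(4K)$ calls, some such class, oracle and environment give expected regret at least $K/4$.*

The cube root has the same origin in both bounds. A block has dimension about $dT/K$, and a random vector of that dimension has correlation $1/K$ with a given one with probability $e^{-\Theta(dT/K^3)}$.

The hard classes also have a direct meaning for sparse coding. When $\varepsilon=1/K$, each comparator is a convex combination of at most $2K$ signed prefixes of the target, plus a residual $r$ with $\sum_t\|r_t\|\le2$. This is the kind of model handled by [ZCP23]. A small and nearly optimal dictionary exists, and the computational obstacle is finding it.

## 3 Beyond the worst case oracle bound

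We next remove the oracle, draw a consequence for static regret, and identify classes that avoid the barrier.

### 3.1 Polynomial time classes

An oracle lower bound could be an artifact of hiding the description of the class. In the next result, the learner has the same description as the optimization routine.

**Theorem 2.** *Fix $d\ge4$. There is a family of symmetric rational polytopes $U_\theta\subset\mathbb R^{dT_\theta}$, indexed by a set of strings $\theta$ with $T_\theta\le|\theta|$, with the following properties.*

1. *A deterministic polynomial time algorithm, given $\theta$ and a rational vector $q$, returns an exact minimizer of $\langle q,u\rangle$ over $U_\theta$.*
2. *Suppose a randomized polynomial time learner, given $\theta$, has expected regret at most $\frac{\sqrt d}{128}V(U_\theta)$ for every $\theta$ in the family and every environment. Then $\mathrm{NP}\subseteq\mathrm{P/poly}$.*

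Algorithm 1 runs in polynomial time on this family, so the order $\sqrt d$ is tight. Two restrictions should be noted. Membership of $\theta$ in the family is a promise, and the polytopes are specified by their optimization routine rather than by a list of inequalities.

### 3.2 Static regret

In static OLO, the learner competes with the best fixed point of a convex body $\mathcal X$, and the gradients lie in a convex body $\mathcal G$.

**Corollary 3.** *Let $L\ge K\ge2$ be integers, $d=4K$ and $T=KL$. In $\mathbb R^{dT}$, let $\mathcal G=\{g:\sum_t\|g_t\|\le1\}$. For every static learner making at most $e^L/(4K)$ linear optimization calls, there is a symmetric convex body $\mathcal X$, with an oracle, such that:*

1. *the learner can be forced to have expected regret at least $K/4$ after $KL$ rounds;*
2. *for every horizon $n$, a learner that knows $\mathcal X$ can predict in $\mathcal X$ and guarantee regret at most $6\sqrt{n/L}$.*

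At $n=KL$ the ratio is at least $\sqrt K/24$, while the ambient dimension is $4K^2L$. Hence any fixed approximation factor requires a number of calls exponential in the dimension. In this oracle model, exponential cost such as that of [GSJ25] is unavoidable, whether or not the learner uses a regularizer.

### 3.3 Classes for which the dimension is free

View $u$ as a $T\times d$ matrix, so that $u\xi=(\langle u_t,\xi\rangle)_t$ for $\xi\in\mathbb R^d$. Let $S=\{ue_1:u\in U\}$ be the scalar version of the class. Call $U$ *projectable* if $S$ is the unit ball of a norm $\|\cdot\|_S$ on $\mathbb R^T$ and

$$\mathbb E_{\xi\sim N(0,I_d)}\|u\xi\|_S^2\le1\qquad\text{for all }u\in U .$$

For example, take any matrices $A_k$ with $T$ columns and any exponents $p_k\in[1,2]$. If the class

$$\Big\{u:\ \sum_k\Big(\sum_j\|(A_ku)_j\|^{p_k}\Big)^{1/p_k}\le1\Big\}$$

is bounded, then it is projectable. Indeed, $\|v\|_S=\sum_k\|A_kv\|_{p_k}$, and the condition follows from Minkowski's inequality. The matrices may be the identity, differences of any order or lag, or Fourier and wavelet transforms.

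**Theorem 4.** *For $T\ge2$, one learner making $dT^3$ calls has expected regret at most $(6\sqrt{2\log T}+18)V(U)$ on every projectable class.*

The learner runs scalar random playout along Gaussian directions and averages the results. This plays the role that the reduction to one dimension in [CO18] plays for static regret.

## 4 Conclusion

A convex inductive bias can be easy to fit offline and still be hard to exploit online. We determined this gap up to constants for every budget of at least $T^3$ oracle calls. We also showed that it survives, conditionally, for polynomial time classes, and that it nearly disappears for projectable ones. Two questions remain open: the price for classes given by explicit linear programs, and whether the factor $\sqrt{\log T}$ in Theorem 4 can be removed.

# Appendix

**Organization.** Appendix A analyzes the algorithms, including the one for projectable classes. Appendix B proves the lower bounds and assembles Theorem 1.

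## A Detail on the algorithms

### A.1 Facts on the game value

For a continuous function $F:\mathbb B^n\to\mathbb R$, put $F_n=F$ and

$$F_{t-1}(g_{1:t-1})=\min_{x\in\mathbb R^d}\max_{g_t\in\mathbb B}\big[\langle g_t,x\rangle+F_t(g_{1:t})\big].$$

Define $\mathrm{val}(F)=F_0$. Each $F_t$ is continuous, and every minimizer has norm at most $2\sup|F|$. Choosing the minimizer of least norm gives a bounded measurable strategy that guarantees

$$\sum_t\langle g_t,x_t\rangle+F(g)\le\mathrm{val}(F).$$

No strategy guarantees a smaller bound. In particular, $V=\mathrm{val}(h)$, and $\mathrm{val}(F)\le\mathrm{val}(F')+\sup(F-F')$.

Khintchine's inequality [Sza76] states that $\mathbb E|\langle v,\epsilon\rangle|\ge\|v\|/\sqrt2$. By symmetry,

$$\mathbb E\,(\langle v,\epsilon\rangle)_+\ge\|v\|/3. \tag{2}$$

*Proof of Lemma 2.1.* In the recursion, bound each maximum from below by the expectation over $\zeta_t$. The linear term vanishes, which gives $V\ge\mathbb E\,h(\zeta)$.

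For $u\in U$, take $\zeta_t=\epsilon_tu_t/\|u_t\|$ with scalar signs, and $\zeta_t=0$ if $u_t=0$. Since $0\in U$, we have $h(\zeta)\ge(-\sum_t\epsilon_t\|u_t\|)_+$. Eq.(2) gives $V\ge\|u\|/3$. ∎

### A.2 Random playout

We allow unbounded gradients in the next lemma, as Theorem 4 will need them.

**Lemma A.1.** *Let $\beta>0$ and $\bar x_t=\mathbb E[\mathcal O(g_{1:t-1},0,3\beta\epsilon_{t+1:T})_t]$. For every $g\in\mathbb R^{dT}$,*

$$\sum_t\langle g_t,\bar x_t\rangle+h(g)\le3\beta\,\mathbb E\,h(\epsilon)+2R\sum_t(\|g_t\|-\beta)_+ .$$

*Proof.* Let $\Phi_t(q)=\mathbb E\,h(g_{1:t-1},q,3\beta\epsilon_{t+1:T})$. Since $-\mathcal O(y)\in\partial h(y)$ for every $y$, we have $-\bar x_t\in\partial\Phi_t(0)$. Hence

$$D(q):=\Phi_t(q)-\Phi_t(0)+\langle q,\bar x_t\rangle$$

is convex, nonnegative and $2R$-Lipschitz, with $D(0)=0$.

Take $v\in\partial D(g_t)$ and let $\alpha=\langle v,g_t\rangle-D(g_t)\ge0$. Then $D(q)\ge(\langle v,q\rangle-\alpha)_+\ge(\langle v,q\rangle)_+-\alpha$. By Eq.(2),

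$$\mathbb E\,D(3\beta\epsilon_t)\ge\beta\|v\|-\alpha\ge D(g_t)-2R(\|g_t\|-\beta)_+ .$$

Substituting the definition of $D$ gives

$$\langle g_t,\bar x_t\rangle+\Phi_t(g_t)\le\mathbb E\,\Phi_t(3\beta\epsilon_t)+2R(\|g_t\|-\beta)_+ .$$

The expectation on the right equals $\Phi_{t-1}(g_{t-1})$ for $t\ge2$, and $3\beta\,\mathbb E\,h(\epsilon)$ for $t=1$. Sum over $t$ and use $\Phi_T(g_T)=h(g)$. ∎

*Proof of Proposition 2.2.* Apply Lemma A.1 with $\beta=1$. Lemma 2.1 gives $\mathbb E\,h(\epsilon)\le\sqrt d\,V$. Given the past, $x_t$ averages $T^2$ independent vectors with mean $\bar x_t$ and norm at most $R$. Thus $\mathbb E\|x_t-\bar x_t\|\le R/T$, and sampling adds at most $R\le3V$ to the expected regret. ∎

### A.3 Block lookahead

**Lemma A.2.** *For $K\ge4$, there is a continuous map $m:\mathbb B\to\mathbb R^d$ with $m(0)=0$ that satisfies Eq.(1).*

*Proof.* By rotational symmetry, $\mathbb E\,\chi(Z+se)=\mu(s)e$ for every unit vector $e$, where $\mu$ is continuous and $\mu(0)=0$.

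Let $0\le s<s'\le\sqrt d$. Projections are monotone, so $\langle\chi(Z+s'e)-\chi(Z+se),e\rangle\ge0$. This quantity equals $(s'-s)/(3\sqrt d)$ when $\|Z\|\le2\sqrt d$, an event of probability at least $3/4$. Therefore

$$\mu(s')-\mu(s)\ge\frac{s'-s}{4\sqrt d}.$$

It follows that $K\mu(s)=\|q\|$ has a unique solution $s\in[0,4\sqrt d/K]$, which is continuous in $\|q\|$. Set $m(q)=sq/\|q\|$ for $q\neq0$. ∎

Fix a block $i$ and condition on everything before it. For $q\in\mathbb B^{I_i}$, define the potential

$$\Psi_i(q)=\mathbb E\,h\big(g^{<i},\ K\chi(Z^i+m(q)),\ K\chi(Z^{>i})\big).$$

The next two lemmas show that the block game for $\Psi_i$ is cheap, and that the samples determine $\Psi_i$ accurately enough.

**Lemma A.3.** $\mathrm{val}(\Psi_i)\le\Psi_i(0)+\frac43V$.

*Proof.* Let $\delta_t=K[\chi(Z_t+m(q_t))-\chi(Z_t)]$ for $t\in I_i$, and $\delta_t=0$ otherwise. Eq.(1) gives $\mathbb E\,\delta_t=q_t$ on the block. Since $\chi$ is $1/(3\sqrt d)$-Lipschitz, it also gives $\|\delta_t\|\le4/3$. By subadditivity of $h$,

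$$\Psi_i(q)\le\Psi_i(0)+\mathbb E\,h(\delta).$$

Let $y_t$ be the predictions of the optimal strategy for $U$ on the gradients $\frac34\delta$. Then $\sum_t\langle\delta_t,y_t\rangle+h(\delta)\le\frac43V$. For fixed $q$, the vector $y_t$ is independent of $Z_t$. Taking expectations,

$$\sum_{t\in I_i}\langle q_t,\mathbb E\,y_t\rangle+\Psi_i(q)\le\Psi_i(0)+\tfrac43V\qquad\text{for every }q .$$

Finally, $\mathbb E\,y_t$ depends only on the entries of $q$ before round $t$, so it defines a valid strategy. ∎

**Lemma A.4.** *Let $\Delta_i=\sup_q(\hat F_i-\Psi_i)+\sup_q(\Psi_i-\hat F_i)$. Then $\mathbb E\,\Delta_i\le V$.*

*Proof.* The quantity $\Delta_i$ is unchanged if we replace $\Psi_i$ by $F=\Psi_i-h(g^{<i},0)$. Write $\ell_q=\exp(\langle m(q),Z^i\rangle-\|m(q)\|^2/2)$, and let $Y$ be the variable of Step 1 computed from $Z$. A Gaussian change of measure gives $F(q)=\mathbb E[Y\ell_q]$. Moreover,

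$$|Y|\le RK\sqrt T\le3TV,\qquad\|m(q)\|^2\le\frac{2T}K\cdot\frac{16d}{K^2}=A\le\frac{dT}2,\qquad\mathbb E\,\ell_q^2\le e^A .$$

*Bias.* For every $q$,

$$|\mathbb E\hat F_i(q)-F(q)|\le3TV\,\mathbb E(\ell_q-\tau)_+\le3TVe^A/\tau=V/4 .$$

*Fluctuation.* Given the samples, each map $s\mapsto Y_j\min\{\tau,e^s\}$ is $3TV\tau$-Lipschitz. Apply symmetrization and then the contraction inequality [LT91]. The latter says that applying $\lambda$-Lipschitz maps to the coordinates multiplies the expected supremum of a Rademacher sum by at most $\lambda$. For either choice of sign,

$$\begin{aligned}
\mathbb E\sup_q\pm(\hat F_i-\mathbb E\hat F_i)
&\le\frac{6TV\tau}N\,\mathbb E\sup_{\|v\|^2\le A}\sum_{j=1}^N\epsilon_j\Big(\langle v,Z_{(j)}^i\rangle-\tfrac12\|v\|^2\Big)\\
&\le\frac{6TV\tau\,(\sqrt{AdT}+A/2)}{\sqrt N}\le\frac{72\,dT^3e^AV}{\sqrt N}\le\frac V4 .
\end{aligned}$$

Each of the two suprema, with $F$ in place of $\Psi_i$, therefore has expectation at most $V/2$. ∎

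*Proof of Proposition 2.3.* Put $\Psi_{K+1}(0)=h(g)$. Jensen's inequality over $Z^i$, together with Eq.(1), gives $\Psi_{i+1}(0)\le\Psi_i(g^i)$. By Step 3 and Lemma A.3,

$$\sum_{t\in I_i}\langle g_t,x_t\rangle+\Psi_i(g^i)\le\mathrm{val}(\Psi_i)+\Delta_i\le\Psi_i(0)+\tfrac43V+\Delta_i .$$

This holds for every $g^i$, including gradients that depend on the predictions. Lemma 2.1 gives $\Psi_1(0)=K\,\mathbb E\,h(\chi(Z))\le KV$. Summing over blocks and using Lemma A.4, the expected regret is at most $KV+\frac43KV+KV\le4KV$. The number of calls is $K(N+1)\le10^5d^2T^7e^{2A}$. ∎

### A.4 Projectable classes

*Proof of Theorem 4.* We obtain an oracle $\mathcal O_S$ for $S$ by querying $\mathcal O$ at $(q_te_1)_t$ and keeping the first coordinates. Lemma 2.1 gives $\mathbb E\,h_S(\epsilon)\le V$, and every element of $S$ has Euclidean norm at most $R$.

We first show that

$$h_U(g)\le2\,\mathbb E_\xi\,h_S(g\xi). \tag{3}$$

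The function $f(\xi)=h_S(g\xi)$ is a seminorm. If $\lambda$ is its Lipschitz constant, then $f(\xi)\ge\lambda|\langle e,\xi\rangle|$ for some unit vector $e$. Hence $\lambda\le\sqrt{\pi/2}\,\mathbb Ef$. The Gaussian Poincaré inequality gives $\mathbb Ef^2\le(\mathbb Ef)^2+\lambda^2\le4(\mathbb Ef)^2$. For $u\in U$, Cauchy-Schwarz now yields

$$\langle-g,u\rangle=\mathbb E\langle-g\xi,u\xi\rangle\le\mathbb E\big[f(\xi)\|u\xi\|_S\big]\le2\,\mathbb Ef ,$$

which proves Eq.(3).

Let $\beta=\sqrt{2\log T}$ and

$$\bar x_t=2\,\mathbb E_{\xi,\epsilon}\Big[\xi\cdot\mathcal O_S\big(\langle g_1,\xi\rangle,\dots,\langle g_{t-1},\xi\rangle,0,3\beta\epsilon_{t+1:T}\big)_t\Big].$$

Fix $g\in\mathbb B^T$. Apply Lemma A.1 to the class $S$ and the scalar gradients $g\xi$, and average over $\xi$. Since $\mathbb E(|\langle g_t,\xi\rangle|-\beta)_+\le e^{-\beta^2/2}=1/T$, Eq.(3) gives

$$\sum_t\langle g_t,\bar x_t\rangle+h_U(g)\le6\beta V+4R .$$

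The learner estimates $\bar x_t$ by averaging $dT^2$ fresh samples. Each has second moment at most $4dR^2$, so sampling adds at most $2R$ to the expected regret. The result follows from $6R\le18V$. ∎

## B Detail on the lower bounds

### B.1 Chain classes

*Proof of Lemma 2.4.* For the first claim, let $p_i=(a^1,\dots,a^{i-1},0,\dots,0)$ for $1\le i\le K$. Every $u\in U$ can be written as

$$u=p+r,\qquad p\in\mathrm{conv}\{\pm p_1,\dots,\pm p_K\},\qquad\sum_t\|r_t\|\le1+K\varepsilon. \tag{4}$$

The residual contributes at most $2$ to the regret.

Write $p_{i,t}=s_{i,t}b_tw_t$, where $s_{i,t}=1/L_j$ for $t\in I_j$ with $j<i$, and $s_{i,t}=0$ otherwise. Run the strategy of Lemma A.1 with $\beta=1$ on the scalar class $\mathrm{conv}\{\pm s_i\}$ and the gradients $\langle g_t,b_tw_t\rangle$. Multiply its predictions by $b_tw_t$. By Doob's maximal inequality, the regret against $p$ is at most

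$$3\,\mathbb E\max_i|\langle\epsilon,s_i\rangle|\le6\Big(\sum_j1/L_j\Big)^{1/2}\le6 .$$

For the second claim, note that

$$h_{U_j}(q)-h_{U_{j-1}}(q)=\big[\langle-q^{j-1},a^{j-1}\rangle-h_{\mathcal C_{j-1}}(q^{j-1})\big]+\big[h_{\mathcal C_j}(q^j)-h_{\mathcal M_j}(q^j)\big].$$

The first bracket is absent for $j=1$. Otherwise it is nonpositive, because $a^{j-1}\in\mathcal C_{j-1}$. The second bracket is nonpositive if $q$ does not open block $j$. Boxes and masks are symmetric, so the same comparison holds for $-U_j$ and $-U_{j-1}$. Apply it for all $j>i$. ∎

All three lower bounds use the same environment. It plays $g_t=w_t$ if $\langle w_t,x_t-a_t\rangle\ge0$, and $g_t=-w_t$ otherwise. This is a subgradient of the fixed convex loss $|\langle w_t,x-a_t\rangle|$. After $I_K$, it plays zero. Since $a\in U_K$,

$$\mathrm{Regret}_T(U)\ge\sum_t|\langle w_t,x_t-a_t\rangle|\ge\sum_{i=1}^K\frac1{L_i}\sum_{t\in I_i}\mathbf 1\{b_t\langle w_t,x_t\rangle\le0\}. \tag{5}$$

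*Proof of Proposition 2.5.* Draw all $w_t\in\{\pm1/\sqrt d\}^d$ and $b_t\in\{\pm1\}$ uniformly and independently. A fixed query $q$ opens block $j$ exactly when

$$\max_{s\in\{\pm1\}^{I_j}}\sum_{t\in I_j}s_t\langle q_t,w_t\rangle>\varepsilon\sqrt L\,\|q^j\| .$$

By Hoeffding's inequality and a union bound over $s$, this has probability at most

$$2^Le^{-\varepsilon^2dL/2}\le e^{-\varepsilon^2dL/4}=:\eta .$$

Define $\mathcal O_i(q)$ as follows. Among $U_0,U_1,-U_1,\dots,U_i,-U_i$, take the first set with the smallest minimum of $\langle q,\cdot\rangle$, and return its minimizer of least norm. The true oracle is $\mathcal O_K$. By Lemma 2.4, $\mathcal O_K(q)=\mathcal O_i(q)$ whenever $q$ opens no block after $i$. Note that $\mathcal O_i$ depends only on the directions of blocks $1,\dots,i$ and the signs of blocks $1,\dots,i-1$.

Consider an *ideal run* with the same random seed and the same environment. In it, a query is answered by $\mathcal O_i$ when the next prediction belongs to block $i$. This run has two properties.

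- For every $t$, the pair $(x_t,w_t)$ is independent of $b_t$. Thus $b_t\langle w_t,x_t\rangle\le0$ with probability at least $1/2$.
- A query answered by $\mathcal O_i$ is independent of the directions of all later blocks. Thus the probability that some query opens a later block is at most $QK\eta\le1/4$, where $Q$ is the number of calls allowed.

Outside the latter event, the real and ideal runs coincide through block $K$. In the real run, each indicator in Eq.(5) therefore has expectation at least $1/4$. The expected regret is at least $K/4$ on average over $(w,b)$, and hence for some fixed $(w,b)$. ∎

### B.2 Proof of the main result

*Proof of Theorem 1.* Write $\kappa=(dT/\log Q)^{1/3}$.

*Upper bound.* Proposition 2.2 and the zero predictor give

$$\mathrm{Price}(d,T,Q)\le6\sqrt{\min\{d,T\}} .$$

Let $K=\max\{4,\lceil5\kappa\rceil\}\le5(1+\kappa)$. If $K>\sqrt{\min\{d,T\}}$, this bound is also at most $30(1+\kappa)$, and we are done.

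Otherwise $dT/K^3\ge\sqrt{\max\{d,T\}}$. Using $\log s\le\sqrt s$, the logarithm of the number of calls of Algorithm 2 is at most

$$12+9\log\max\{d,T\}+\frac{64dT}{K^3}\le\frac{85dT}{K^3}\le\log Q .$$

Proposition 2.3 then bounds the price by $4K\le20(1+\kappa)$.

*Lower bound.* The class $\mathbb B\times\{0\}\times\dots\times\{0\}$ has $V=1$. A unit gradient with $\langle g_1,x_1\rangle\ge0$, followed by zeros, forces regret at least $1$. So the price is at least $1$.

Let $K=\lfloor\min\{\sqrt d/2,\sqrt T,\kappa/3\}\rfloor$, so that $\rho\le3K+4$. Suppose $K\ge12$, and take $\varepsilon=1/K$ and $L=\lfloor T/K\rfloor\ge\max\{K,T/(2K)\}$. Then $\varepsilon^2d\ge4$, and $V\le8$ by Lemma 2.4. Since $dT/K^3\ge4K$ and $\log(4K)\le K/3$,

$$\log(4KQ)\le\Big(\frac1{12}+\frac1{27}\Big)\frac{dT}{K^3}\le\frac{dT}{8K^3}\le\frac{\varepsilon^2dL}4 .$$

Proposition 2.5 shows that the price is at least $K/32$. For every value of $K$, the price is therefore at least $\max\{1,K/32\}\ge\rho/100$. ∎

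For the example in Section 2.2, take $d=T=4K^2$, $L=4K$ and $\varepsilon=1/K$, and multiply the class by $L$. Then $V\le8L=16\sqrt T$, and the forced regret is $KL/4=T/4$. The allowed number of calls is $e^{2\sqrt T}/(2\sqrt T)\ge e^{\sqrt T}$. The rescaled masks have radius $2/\sqrt K\le1$, so the class lies in $\mathbb B^T$.

### B.3 Hardness without an oracle

We use two published results.

- **List decoding [GS99].** Given a set $H\subset\mathbb F^2$ and an integer $k\ge1$, one can list all polynomials of degree at most $k$ whose graph meets $H$ in more than $\sqrt{k|H|}$ points. The deterministic running time is polynomial in $k$ and $|\mathbb F|$.
- **Isolation [VV86].** SAT reduces, in randomized polynomial time, to finding the satisfying assignment of a formula that has exactly one. Hence polynomial size circuits for the latter task imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

Let $\mathcal S_n$ be the set of pairs $(\varphi,j)$, where $\varphi$ is a formula of encoding length at most $n$ with exactly one satisfying assignment, and $j$ indexes one of its variables. Call that assignment, padded with zeros to $n$ bits, the *witness*. Call its $j$-th bit, written as a sign, the *label*. By isolation, polynomial size circuits computing the label on $\mathcal S_n$ imply $\mathrm{NP}\subseteq\mathrm{P/poly}$.

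*Proof of Theorem 2.* Let $d_0$ be the largest power of $4$ not exceeding $d$, and let $K=\sqrt{d_0}/2>\sqrt d/4$. The comparators use only the first $d_0$ coordinates of each round.

**The class.** The string $\theta$ lists one instance from $\mathcal S_n$ for each round, and $b_t$ is its label. The directions of a block will encode the witnesses of all earlier blocks.

Given $L_1,\dots,L_{i-1}$, put $k_i=1+n\sum_{j<i}L_j$. Let $\nu_i$ be the least power of two with $\nu_i\ge16k_id_0^3$, and set $L_i=\nu_i^2$. Since $K$ is fixed, $T=\sum_iL_i$ is polynomial in $n$.

Let $\mathbb F$ be the field with $\nu_i$ elements. Define $P_i\in\mathbb F[X]$ as the polynomial whose coefficients are the bits of all witnesses in blocks before $i$. In particular, $P_1=0$ and $\deg P_i\le k_i$. Identify the $d_0$ coordinates with $\mathbb F_2^{\log_2d_0}$, and fix a surjective $\mathbb F_2$-linear map $\pi$ from $\mathbb F$ onto this space. Index the rounds of $I_i$ by $(x,y)\in\mathbb F^2$, and set

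$$w_{(x,y)}=e_{\pi(P_i(x)y)} .$$

The mask is the polytope

$$\mathcal M_i=\Big\{v+v'\in\mathbb R^{d_0L_i}:\ \|v\|_\infty\le\frac1{d_0L_i},\ \|v'\|_1\le\frac1{\sqrt{d_0}}\Big\}.$$

It has size $2/\sqrt{d_0}=1/K$. Let $U_\theta$ be the resulting chain class. Since $L_i\ge K$, Lemma 2.4 gives $V(U_\theta)\le8$.

**Linear optimization.** We show that $P_i$ can be recovered from any query $q$ that opens block $i$. Write $\nu=\nu_i$. Let $z$ be the entrywise absolute value of $q^i$ on the first $d_0$ coordinates, scaled so that $\|z\|_\infty=1$. (If these entries all vanish, the block is not opened.) For $x\in\mathbb F$, let $z_x\in[0,1]^{\nu d_0}$ be the part of $z$ with first index $x$. For $\alpha\in\mathbb F$, define

$$\psi_\alpha(y,c)=\mathbf 1\{\pi(\alpha y)=c\}-\frac1{d_0},\qquad W(x,\alpha)=\langle z_x,\psi_\alpha\rangle\le\nu .$$

We have $\langle\psi_\alpha,\psi_{\alpha'}\rangle=\#\{y:\pi((\alpha-\alpha')y)=0\}-\nu/d_0$. The vectors $\psi_\alpha$ are therefore orthogonal, with squared norm at most $\nu$. Bessel's inequality gives $\sum_\alpha W(x,\alpha)^2\le\nu^2d_0$ for each $x$. Thus the set

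$$H=\Big\{(x,\alpha):W(x,\alpha)>\frac\nu{2\sqrt{d_0}}\Big\}$$

has at most $4\nu d_0^2$ elements.

With the same scaling,

$$h_{\mathcal C_i}(q^i)=\frac1{L_i}\sum_xW(x,P_i(x))+\frac{\|z\|_1}{d_0L_i},\qquad h_{\mathcal M_i}(q^i)=\frac{\|z\|_1}{d_0L_i}+\frac1{\sqrt{d_0}} .$$

So opening the block means that $\sum_xW(x,P_i(x))>\nu^2/\sqrt{d_0}$. Points outside $H$ contribute at most half of this threshold, and each point of $H$ contributes at most $\nu$. The graph of $P_i$ therefore meets $H$ in more than

$$\frac\nu{2\sqrt{d_0}}\ge\sqrt{k_i|H|}$$

points. List decoding produces $P_i$ among polynomially many candidates. We recognize it by checking that its coefficients are correctly padded satisfying assignments of the formulas in $\theta$. Uniqueness excludes every other candidate.

Run this procedure on every block, and let $i$ be the last block for which $P_i$ is known, recalling that $P_1=0$. The query opens no later block. The polynomial $P_i$ reveals all earlier witnesses, and so determines $U_0,\dots,U_i$. Each of these is a product of points, boxes and masks, over which exact linear optimization is immediate. By Lemma 2.4, the best point in these sets and their negatives is optimal over $U_\theta$. This proves the first claim.

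**Hardness.** Suppose that the learner in the second claim exists. Its expected regret is at most $\sqrt d/16\le K/4$.

Fix any distribution $\mathcal D$ on $\mathcal S_n$, and draw the $T$ instances independently from it. The weights in Eq.(5) sum to $K$. Hence there is a round $t$ with

$$\Pr\big[b_t\langle w_t,x_t\rangle\le0\big]\le1/4 .$$

The pair $(x_t,w_t)$ can be computed in polynomial time from $\theta$, the random seed, and the witnesses of rounds before $t$. Fix the seed and all instances other than the $t$-th, so that the conditional error remains at most $1/4$. Hardwire them together with their witnesses. This gives a circuit that predicts the label of an instance drawn from $\mathcal D$ with error at most $1/4$. Its size is bounded by a polynomial that does not depend on $\mathcal D$.

By the minimax theorem, some distribution over circuits of this size has error at most $1/4$ on every instance. Since $|\mathcal S_n|\le2^{O(n)}$, the majority of $O(n)$ independent draws is correct on all instances with positive probability. The label thus has polynomial size circuits, and $\mathrm{NP}\subseteq\mathrm{P/poly}$. ∎

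### B.4 Application to static regret

*Proof of Corollary 3.* A static learner in $\mathbb R^{dT}$ defines a dynamic learner with the same regret. In round $t$, use the $t$-th entry of its prediction, and return $g_t$ in the $t$-th entry of an otherwise zero gradient. Apply Proposition 2.5 with $\varepsilon=1/\sqrt K$, so that $\varepsilon^2d=4$. Taking $\mathcal X$ to be the resulting chain class proves the first claim.

For the second claim, the residual in Eq.(4) satisfies $\|r\|^2\le1/L+K\varepsilon^2/L=2/L$. Gradients in $\mathcal G$ have Euclidean norm at most $1$. Online gradient descent therefore has regret at most $\sqrt{2n/L}$ against $r$.

Also, $|\langle g,p_i\rangle|\le1/L$ for $g\in\mathcal G$. Exponential weights over the points $\pm p_i$ has regret at most $\sqrt{2n\log(2K)}/L\le\sqrt{2n/L}$ against $p$.

Adding the two predictions gives regret at most $2\sqrt{2n/L}$ against $\mathcal X$. Finally, apply the constraint reduction of [CO18]. For any norm, it moves the predictions into a given closed convex set, does not increase the dual norm of the gradients, and at most doubles the regret bound. Using the norm whose dual ball is $\mathcal G$, we obtain regret at most $4\sqrt{2n/L}\le6\sqrt{n/L}$. ∎
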